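# Ranking with arriving submodular functions: the optimal competitive ratio is two

Claude

*Autonomous unpublished manuscript*

## Abstract

In max-submodular ranking (MSR), one sequence of items serves many demands, each with a submodular utility and a budget. Zhang, Tatti and Gionis, who introduced the problem, asked what is achievable when demands arrive online, and later showed that greedy is 2-competitive. There appears to be room for improvement, since every item is always available and every demand discloses its function and its budget on arrival.

We prove that the ratio 2 is optimal. This holds for 0–1 activation functions, against randomized algorithms with unlimited computation, and even if each demand is announced in advance by an arbitrary function of its budget. For nested windows with $L$ distinct budgets, the optimal ratio is $2-2^{-\Theta(L)}$. When all budgets are equal, no polynomial-time algorithm beats 2 unless NP = RP. In contrast, modular functions admit a randomized 1.863-competitive algorithm.

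## 1 Introduction

Submodular functions are a standard model of diminishing returns in search and recommendation. When many users share one list and differ in how much of it they consume, the order of the list matters as much as its content. Zhang et al. (2022) capture this in the *max-submodular ranking* (MSR) problem, where each function is evaluated on the prefix that its budget affords. For unit costs they show that greedy is a 2-approximation. The best possible factor is $e/(e-1)$ (Asadpour et al., 2020).

In many applications the users do not start together. Listeners join a live music stream at different times, stay for a while, and hear whatever is played during their stay. Zhang et al. (2022) pose this online version as an open direction. Zhang et al. (2023) prove that greedy remains 2-competitive, and that the analysis of greedy is tight. This leaves open whether another algorithm does better.

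There are good reasons to expect so. If the arrivals are known, the factor $e/(e-1)$ is attainable. An online algorithm knows what its current users want and when they will leave. It can therefore plan ahead, or favor urgent demands, as the weighted greedy of Zhang et al. (2022) does. In packet scheduling, which is a special case, randomization gives the ratio $e/(e-1)$ (Chin et al., 2006).

We show that in the worst case none of this helps. Our contributions are the following.

- We prove that the optimal competitive ratio of online MSR is exactly 2, with no computational assumption (Theorem 1). If the algorithm may play $s$ items for each item of the optimum, the optimal ratio is exactly $1+1/s$. Both statements survive any advance notice that depends on the budget of a demand.
- We determine how fast the barrier is reached. For nested windows with at most $L$ distinct budgets, the optimal ratio lies between $2-5(4/5)^L$ and $2-2(1/2)^L$ (Theorems 1 and 2).
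- We prove that greedy is optimal among polynomial-time algorithms even when all demands have the same budget, unless NP = RP (Theorem 3).
- We show that the barrier disappears for modular functions (Theorem 4). This is a short application of known rounding tools. To our knowledge, it gives the first ratio below 2 for online throughput in broadcast scheduling with unit pages.

The main difficulty is that our adversary cannot forbid items. To steer the algorithm, it can only add short-lived users who like the items it wishes to allow. Serving these users pays the algorithm as much as it pays the optimum, which spoils the lower bound. We therefore make the steering users a hard instance of their own, steered by still shorter-lived users, and so on. An item that breaks the rule of one level is worthless on all lower levels, and this loss cancels its gain.

With equal budgets there are no short-lived users. We replace each of them by two long-lived users whose stays overlap in the intended interval. Playing an item at the wrong time loses one of the two, and we show that it at most doubles the worth of the item to the other.

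Section 2 reviews related work and Section 3 defines the problem. Sections 4, 5 and 6 treat arbitrary budgets, equal budgets and modular functions. Section 7 concludes.

## 2 Related work

**Submodular ranking.** Azar and Gamzu (2011) rank items to minimize the average cover time of submodular functions. The maximization version is studied by Asadpour et al. (2020) and Zhang et al. (2022). Our model is the function-arriving model of Zhang et al. (2023). They also show that no $o(|V|)$ ratio is possible if items cannot be repeated, so we allow repetition. With known arrivals, the problem is submodular maximization under a partition matroid, for which Calinescu et al. (2011) give the factor $e/(e-1)$.

**Online submodular maximization.** The analysis of greedy goes back to Fisher et al. (1978). The closest lower bound to ours is due to Kapralov et al. (2013), who show that no polynomial-time algorithm beats 2 for online submodular welfare unless NP = RP. Wang et al. (2026) obtain a factor-2 barrier for a streaming recommendation problem. In both models it is the items that arrive, so the algorithm does not know its future options. This source of hardness is absent from online MSR.

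We use three ideas from earlier work. Our building block combines the shrinking pool of Karp et al. (1990) with independent partitions in the style of Feige (1998). In Section 5 we compose an online instance with a hard coverage instance, following Kapralov et al. (2013). The new ingredients are the stacking of levels and the paired windows.

**Broadcast scheduling.** With modular functions, online MSR is throughput maximization in broadcast scheduling with unit pages. Kim and Chwa (2004) give a 2-competitive algorithm, and Chekuri et al. (2010) analyze greedy with extra speed. Im and Sviridenko (2013) study the offline problem. We use *online correlated selection*, introduced by Fahrbach et al. (2020), in the multiway form of Blanc and Charikar (2021). Our potential function is the one used for matching by Blanc and Charikar (2021) and Gao et al. (2021).

## 3 Problem definition

We are given a finite set $V$ of items and a finite horizon of steps. Each item has unit cost and occupies one step. A *demand* $i$ consists of a non-decreasing submodular function $f_i:2^V\to\mathbb R_+$ with $f_i(\emptyset)=0$, an arrival step $a_i$, and a budget $b_i$. It is *present* during its *window* $I_i=\{a_i,\dots,a_i+b_i-1\}$.

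We write $[n]=\{1,\dots,n\}$ and $f(S\mid A)=f(S\cup A)-f(A)$. For a sequence $\pi$ of items, we write $\pi[I]=\{\pi_t:t\in I\}$.

**Problem 1 (Online MSR).** At each step $t$, the algorithm learns $f_i$ and $b_i$ for every demand with $a_i=t$. It then irrevocably plays an item $\pi_t\in V$. The goal is to maximize
$$\sum_i f_i(\pi[I_i]).$$

We denote the value of the algorithm by ALG, an optimal sequence by $\pi^*$, and its value by OPT. An algorithm is *$r$-competitive* if $\mathrm{OPT}\le r\,\mathbb E[\mathrm{ALG}]$ on every instance fixed independently of its random choices.

Our lower bounds use only *activation functions*, which equal a weight $w$ if $S\cap Y\neq\emptyset$ and 0 otherwise. We call such a demand a *user*, who *likes* the items in $Y$. All weights will be rational, so scaling and duplicating users yields 0–1 functions. Windows are *nested* if any two are disjoint or one contains the other.

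We consider two ways of strengthening the algorithm. With *speed* $s$, it plays $s$ items per step, while the optimum plays one. With *notice* $\nu:\mathbb N\to\mathbb N\cup\{0\}$, it learns demand $i$ already at step $a_i-\nu(b_i)$, or at the first step if that is later. The defaults are $s=1$ and $\nu=0$.

The greedy algorithm always plays an item with the largest total marginal gain for the present demands. We recall its known guarantee.

**Remark 1.** Greedy with speed $s$ is $(1+1/s)$-competitive.

*Proof.* Let $A_i$ be the final set received by demand $i$. By submodularity, each of the $s$ plays at step $t$ gains at least $\sum_{i:t\in I_i}f_i(\{\pi^*_t\}\mid A_i)$. Summing over all plays gives
$$\mathrm{ALG}\ge s\sum_i f_i(\pi^*[I_i]\mid A_i)\ge s(\mathrm{OPT}-\mathrm{ALG}).\qquad\square$$

## 4 Arbitrary budgets

We first show that Remark 1 cannot be improved by any algorithm. We then show that, for nested windows, the number of budgets in our construction is of the right order.

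### 4.1 Lower bound

**Theorem 1.** Fix integers $s,L\ge1$ and a notice function $\nu$, and let $\kappa=(s+1)^{-2}$. Every randomized algorithm with speed $s$ and notice $\nu$ has competitive ratio at least
$$\left(\frac{s}{s+1}+\frac{s}{(1+\kappa)^{L-1}}\right)^{-1}.$$
This holds on instances with activation functions, nested windows and at most $L$ distinct budgets.

As $L$ grows, the bound tends to $1+1/s$. For $s=1$ it is at least $2-5(4/5)^L$.

**Step 1: the audience of a block.** Fix integers $N>s$ and $K\ge2$. A *block* is an interval $J$ of steps, divided into $N^2$ consecutive *rounds* of $D$ steps each. A *key* for $J$ is a vector $g\in[K]^J$. A *cohort* is a union of $N$ consecutive rounds of $J$.

A *taste* for a cohort $C$ is an array $\omega\in\{0,1\}^{C\times[K]}$. We give tastes the distribution with independent entries and
$$\Pr[\omega(t,j)=1]=\frac1{\max C-t+1}.$$
A key $g$ *hits* $\omega$ at step $t\in C$ if $\omega(t,g_t)=1$. A telescoping product shows that, for every key and every $t_0\in C$,
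$$\text{the first hit at or after }t_0\text{ is uniform on }\{t_0,\dots,\max C\}.\tag{1}$$

The *audience* of $J$ has one *member* for each pair $(C,\omega)$, with weight $D\Pr[\omega]$. The audience is a deterministic object, and probabilities over tastes are only a way of counting weight.

A *label* is a pair $(\theta,g)$ of a step $\theta\in J$, called its *stamp*, and a key $g$. The member $(C,\omega)$ *matches* this label if $\theta\in C$ and the first hit of $g$ on $\omega$ is at $\theta$.

**Observation 1.**

(a) The audience has total weight between $(1-1/N)|J|$ and $|J|$.

(b) A label is matched by weight $1/N$ in each cohort that contains its stamp, and so by weight at most 1 in total.

(c) For every key $g$, every member matches one of the labels $(\theta,g)$ with $\theta\in J$.

*Proof.* There are $N^2-N+1$ cohorts, each of weight $D$ and length $ND$, and each step lies in at most $N$ of them. The claims now follow from (1). $\square$

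Now fix a *secret key* $h$ for $J$. Consider a label $(\theta,g)$, and let $R$ be the round containing $\theta$. The label is

- *faithful* if $g_t=h_t$ for every step $t\in J$ before $R$;
- *fresh* if $g_t\ne h_t$ for every step $t\in R$.

The labels of a single key reach the whole audience. The next lemma shows that the same number of faithful and fresh labels, spread evenly over the rounds, reach only about half of it. It also shows that each such label is worth only $\kappa$ at the margin.

**Lemma 1.** Take a list of $m$ faithful and fresh labels, with at most $sD$ stamps in each round. The members that match at least one of them have total weight at most
$$\left(s^2\kappa+\frac3N\right)|J|+\kappa m.$$

*Proof.* Fix a cohort, number its rounds $1,\dots,N$, and let $m_u$ be the number of listed stamps in round $u$. Draw a taste $\omega$. Let $U$ be the round of the first hit of $h$. By (1), $U$ is uniform on $[N]$.

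Let $F_u$ be the event that, for some listed label $(\theta,g)$ with $\theta$ in round $u$, the first hit of $g$ within round $u$ is at $\theta$. By (1) and a union bound,
$$\Pr[F_u]\le\frac{m_u}{D(N-u+1)}.$$
The variable $U$ depends only on the entries $\omega(t,h_t)$. By freshness, $F_u$ depends only on the other entries of round $u$. Hence $U,F_1,\dots,F_N$ are independent.

If $\omega$ matches a faithful label with stamp in round $u$, then $U\ge u$ and $F_u$ occurs. Thus $\omega$ is unmatched whenever none of $F_1,\dots,F_U$ occurs.

Define
$$\delta_u=\frac{sD-m_u}{D(N-u+1)}\ge0,\qquad P_u=\binom{N-u}{s}\Big/\binom Ns.$$
For $r\le N-s$ we have
$$\prod_{u\le r}(1-\Pr[F_u])\ \ge\ \prod_{u\le r}\Big(1-\frac{s}{N-u+1}\Big)(1+\delta_u)\ \ge\ P_r\Big(1+\sum_{u\le r}\delta_u\Big).$$
For $r>N-s$ the leftmost expression is still at least the rightmost, because $P_r=0$.

Summing binomial coefficients gives $\sum_{r=u}^N P_r=\frac{N-u+1}{s+1}P_u$. In particular,
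$$\beta:=\frac1N\sum_{r=1}^N P_r=\frac{N-s}{N(s+1)}.$$
We average over $U=r$ and multiply by the weight $D$ of the cohort. The matched weight in the cohort is then at most
$$(1-\beta)D-\frac1{N(s+1)}\sum_{u=1}^N P_u\,(sD-m_u).$$

Now sum over all cohorts. Every round of $J$, except the first and last $N-1$, occurs once in each position $u\in[N]$, and so receives the total coefficient $\beta/(s+1)$. Dropping the terms of the other rounds only increases the bound. The matched weight is therefore at most
$$(1-\beta)|J|-\frac{\beta}{s+1}\Big(s\big(1-\tfrac2N\big)|J|-m\Big).$$
Since $\frac1{s+1}-\frac1N\le\beta\le\frac1{s+1}$, the coefficient of $m$ is at most $\kappa$. The coefficient of $|J|$ is at most $1-(2s+1)\kappa+3/N=s^2\kappa+3/N$. $\square$

**Step 2: stacking audiences.** Nothing so far obliges an algorithm to play faithful labels. We create this obligation using $L$ levels of blocks.

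Let $n_0=1$. For $\ell=1,\dots,L$, define in turn:

- $\nu_\ell=\max_{1\le j<\ell}\nu(n_j)$, with $\nu_1=0$;
- $D_\ell$, the least positive multiple of $n_{\ell-1}$ that is at least $N\nu_\ell$;
- $n_\ell=N^2D_\ell$.

Set $T=n_L$ and $K=NT$. For each $\ell\in[L]$, partition the horizon $[T]$ into *level-$\ell$ blocks* of length $n_\ell$, with rounds of length $D_\ell$. Each block lies inside one round of every higher level. We write $J_\ell(\theta)$ for the level-$\ell$ block containing $\theta$. Every block receives an independent, uniformly random secret key.

An item is a tuple $(\theta,g^1,\dots,g^L)$, where $\theta\in[T]$ and $g^\ell$ is a key for $J_\ell(\theta)$. Its *level-$\ell$ label* is $(\theta,g^\ell)$. The set of items does not depend on the secret keys.

The levels have weights $\alpha_1=1$ and $\alpha_\ell=\kappa\sum_{j<\ell}\alpha_j$ for $\ell\ge2$. Their sum is $W=(1+\kappa)^{L-1}$.

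For each level-$\ell$ block $J$ and each member of its audience, we create a user with window $J$ and with $\alpha_\ell$ times the weight of the member. The user likes an item exactly when

1. its stamp lies in $J$ and the member matches its level-$\ell$ label, and
2. its labels at all levels above $\ell$ are faithful.

The windows are nested, and the budgets are $n_1,\dots,n_L$.

**Observation 2.** Let $R$ be a round of a level-$\ell$ block. The part of the secret key of this block on $R$ affects only users of lower levels who arrive after $R$ ends.

*Proof.* Secret keys enter the instance only through condition 2. For a lower-level block $J$, that condition involves only rounds that precede the round containing $J$. $\square$

*Proof of Theorem 1.* At each step $t$, the optimum can play the item with stamp $t$ whose keys are the secret keys. This activates every user, so Observation 1 gives
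$$\mathrm{OPT}\ge(1-1/N)WT.$$

Consider a play of the algorithm at step $t$, with stamp $\theta$. We call it

- *useful* at level $\ell$ if a present level-$\ell$ user likes it;
- *regular* at level $\ell$ if $\theta$ and $t$ lie in the same level-$\ell$ round and its level-$\ell$ label is faithful and fresh;
- *lucky* if, at some level, $\theta$ and $t$ lie in the same round and its label is not fresh.

At level $\ell$ we charge the play $\kappa\alpha_\ell$ if it is useful and regular, $\alpha_\ell$ if it is useful but not regular, and nothing otherwise. In each block, apply Lemma 1 to the useful regular plays, of which each round has at most $sD_\ell$. Apply Observation 1(b) to the other useful plays. This gives
$$\mathrm{ALG}\le(s^2\kappa+3/N)WT+\text{total charge}.\tag{2}$$

Take a play that is not lucky, and let $c$ be the lowest level at which it is useful. (If there is none, its charge is zero.) Then $\theta$ and $t$ lie in the same level-$c$ block, and hence in the same round at every higher level. By condition 2, all labels above level $c$ are faithful. The play is therefore regular at every level above $c$, and its charge is at most
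$$\alpha_c+\kappa\sum_{\ell>c}\alpha_\ell\ \le\ 1+\kappa\sum_{\ell<c}\alpha_\ell+\kappa\sum_{\ell>c}\alpha_\ell\ \le\ 1+\kappa W.$$

A lucky play is charged at most $W$, so it remains to count lucky plays. Call a step *exposed* if, for some $\ell$, it is among the last $\nu_\ell$ steps of a level-$\ell$ round. At most $LT/N$ steps are exposed.

Let $t$ be a step that is not exposed, and let $R$ be its level-$\ell$ round. By Observation 2, no user announced by step $t$ depends on the level-$\ell$ secret key on $R$. An item played at $t$ is thus independent of that part of the key. It is lucky at level $\ell$ with probability at most $D_\ell/K\le1/N$. Altogether, the expected number of lucky plays is at most $2sLT/N$.

There are $sT$ plays, and $s^2\kappa+s\kappa=s/(s+1)$. Hence (2) yields
$$\mathbb E[\mathrm{ALG}]\le WT\left(\frac s{s+1}+\frac sW+\frac{3+2sL}{N}\right),$$
where the expectation is over the secret keys and the choices of the algorithm. Some fixed assignment of secret keys satisfies the same bound. Letting $N\to\infty$ proves the theorem. $\square$

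Note that the proof allows the algorithm to know the distribution from which the instance is drawn.

### 4.2 Weighted greedy for nested windows

The gap to 2 in Theorem 1 shrinks exponentially in $L$. We show that it cannot shrink faster than exponentially. The algorithm below solves an offline problem exactly on each segment of time, so it does not run in polynomial time.

**Theorem 2.** For nested windows with at most $L$ distinct budgets, there is a randomized $(2-2^{1-L})$-competitive algorithm.

*Proof.* The *depth* of a window is the number of distinct windows that contain it, including itself. The depth lies in $[L]$. It is known on arrival, because a containing window starts no later.

The algorithm draws $j\in[L]$ with probability $2^{j-1}/(2^L-1)$. It gives demand $i$ the coefficient $\gamma_i=1$ if its depth is $j$, $\gamma_i=1/2$ if its depth is smaller, and $\gamma_i=0$ otherwise. It divides time into *segments*, namely the windows of depth $j$ and the single steps outside them. Every window of smaller depth is a union of segments.

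At the start of a segment $Q$, let $A_i$ be the set that demand $i$ has received so far. During $Q$, the algorithm plays a nonempty set $S$ with $|S|\le|Q|$ that maximizes
$$\sum_{i:Q\subseteq I_i}\gamma_i f_i(S\mid A_i),$$
repeating items if necessary.

Compare $S$ with $\pi^*[Q]$ and sum over all segments. Let subscripts restrict ALG and OPT to demands of the given depths. Submodularity, used as in Remark 1, gives
$$\mathrm{ALG}_j+\tfrac12\mathrm{ALG}_{<j}\ \ge\ \mathrm{OPT}_j+\tfrac12(\mathrm{OPT}_{<j}-\mathrm{ALG}_{<j}).$$
Thus $\mathrm{ALG}\ge\mathrm{OPT}_j+\frac12\mathrm{OPT}_{<j}$. In expectation over $j$, the coefficient of each $\mathrm{OPT}_d$ is
$$\frac{2^{d-1}+\frac12(2^L-2^d)}{2^L-1}=\frac1{2-2^{1-L}}.\qquad\square$$

## 5 Equal budgets

Theorem 1 uses budgets of very different sizes. We now consider the simplest online setting, where every user stays for the same number of steps. The items that a user likes are listed explicitly, and running time is measured in the number of items, users and steps.

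**Theorem 3.** Let $\varepsilon\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm is $(2-\varepsilon)$-competitive, even for activation functions that all have the same budget.

The proof relies on the following result of Feige (1998), in the form stated by Kapralov et al. (2013, Section 2).

**Lemma 2.** Fix $c_0,\eta>0$. Given a set system $(X,\mathcal S)$ and an integer $k$, it is NP-hard to distinguish the following cases.

- YES: some $k$ sets cover $X$.
- NO: for every $j\le c_0k$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\eta$ of $X$.

Fix an integer $N\ge16$, and take $c_0=N$ and $\eta=1/N$. We may assume $k\ge N^2$, since smaller $k$ can be handled by enumeration. For $j\le Nk$ we have $e^{-j/k}-(1-1/k)^j\le j/(2k^2)\le1/N$. For $j>Nk$ we have $e^{-j/k}\le1/N$. So in the NO case, for every $j$, any $j$ sets cover at most a fraction $1-e^{-j/k}+2/N$.

Let $\psi(\lambda)=1-\lambda+\lambda\ln\lambda$. We bound $1-e^{-y}$ by its tangent at $y=-\ln\lambda$. It follows that, in the NO case and for every $\lambda\in(0,1]$,
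$$\text{any }j\text{ sets cover at most a fraction }\ \psi(\lambda)+\frac2N+\frac{\lambda j}{k}\ \text{ of }X.\tag{3}$$

**Step 1: pricing labels.** Consider the audience of a block $J$ with secret key $h$. For a member $(C,\omega)$, let $U\in[N]$ again be the round of $C$ in which $h$ first hits $\omega$. The *multiplier* of the member is
$$\lambda=(N-U+1)/N.$$
Within each cohort, the multiplier is uniform on $\{1/N,\dots,1\}$. The function $\psi$ is non-negative and decreasing on $(0,1]$, and its integral is $1/4$. Writing $w$ for the weight of a member, we obtain
$$\sum_{\text{members}}w\,\psi(\lambda)\le|J|/4.\tag{4}$$

The *price* of a label is the sum of $w\lambda$ over the members that match it.

**Lemma 3.** Every label has price at most 1. The price is at most $1/2+1/N$ if the label is faithful or fresh, and at most $1/4+1/N$ if it is both.

*Proof.* The first claim follows from Observation 1(b). For the others, take a label $(\theta,g)$ and a cohort whose $u$-th round contains $\theta$. This cohort contributes $\rho_u/N$ to the price, where $\rho_u$ is the expected multiplier given that the taste matches the label. Each position $u\in[N]$ arises from at most one cohort.

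Conditioning on a match fixes $\omega(t,g_t)=0$ for the steps $t<\theta$ of the cohort, and fixes $\omega(\theta,g_\theta)=1$. All other entries keep their distribution.

- If the label is faithful, then $U\ge u$. So $\rho_u\le(N-u+1)/N$.
- If the label is fresh, the conditioning fixes some entries $\omega(t,h_t)$ to 0 and none to 1. This can only delay the first hit of $h$. So $\rho_u\le(N+1)/(2N)$.
- If the label is both, the entries $\omega(t,h_t)$ are 0 before round $u$ and are unconditioned from round $u$ on. By (1), $U$ is uniform on $\{u,\dots,N\}$. So $\rho_u=(N-u+2)/(2N)$.

Averaging over $u\in[N]$ gives $(N+1)/(2N)$ in the first two cases and $(N+3)/(4N)$ in the third. $\square$

**Step 2: pairing windows.** Let $L=N$, $B=N^{2L}$ and $T=NB$. Let $K$ be the least power of two with $K\ge NB$. Time consists of the *phases* $1-B,\dots,T+B$, each of which has $k$ steps. Blocks, rounds and stamps are now measured in phases.

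For $0\le\ell\le L$, partition $[T]$ into level-$\ell$ blocks of $N^{2\ell}$ phases. For $\ell\ge1$, the rounds of a level-$\ell$ block are the level-$(\ell-1)$ blocks inside it, and the block receives an independent, uniformly random secret key. An item is a tuple $(\theta,g^1,\dots,g^L,S)$, where $\theta$ and the keys are as in Section 4.1 and $S\in\mathcal S$.

Take a block $J$ of level $\ell\ge1$ and a member of its audience, of weight $w$. We create two *groups* of users for this member.

- The *early group* is present during the $B$ phases that end with the last phase of $J$. It *accepts* an item if the stamp lies in $J$ and the member matches the level-$\ell$ label.
- The *late group* is present during the $B$ phases that start with the first phase of $J$. It accepts an item if, in addition, all labels above level $\ell$ are faithful.

Each group has one user of weight $w/|X|$ for every $x\in X$. This user likes an item if the group accepts it and $x\in S$.

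Every user has budget $kB$, and the windows of the two groups intersect exactly in $J$. All parameters other than $(X,\mathcal S,k)$ depend only on $N$. The instance thus has polynomial size, also after duplicating users to remove weights.

The *charge* of a play is the sum of $w\lambda$ over the present groups that accept it, where $w$ and $\lambda$ are those of the underlying member. For a play with stamp $\theta$, only the blocks $J_\ell(\theta)$ contribute. The early groups of $J_\ell(\theta)$ together contribute either zero or the price of the level-$\ell$ label. The same holds for its late groups.

**Lemma 4.** For every online algorithm and every step, the expected charge of the play is at most $L(1/2+8/N)$.

*Proof.* Let the play be made in phase $t$ and have stamp $\theta$. Call it *lucky* if, at some level, the round containing $\theta$ has not ended before $t$ and the label is not fresh.

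The early groups do not depend on the secret keys. As in Observation 2, the late groups that have arrived depend only on the secret keys on rounds that ended before $t$. Condition on those parts of the keys and on the random choices of the algorithm. This fixes the item and leaves all other parts of the keys uniform. The play is therefore lucky with probability at most
$$\sum_{\ell=1}^L N^{2(\ell-1)}/K\le B/K\le1/N.$$
A lucky play is charged at most $2L$.

Suppose the play is not lucky. Let $c$ be the highest level whose label is not faithful, with $c=0$ if there is none. Let $d\ge0$ be the lowest level with $t\in J_d(\theta)$, with $d=L+1$ if there is none. Levels $c$ and $d$ contribute at most 2 each. For any other level $\ell\in[L]$ there are three cases.

1. *Phase $t$ is before $J_\ell(\theta)$.* Only the early groups can be present, and the label is fresh.
2. *Phase $t$ is after $J_\ell(\theta)$.* Only the late groups can be present. If $\ell<c$, they reject the item. If $\ell>c$, the label is faithful.
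3. *Phase $t$ is in $J_\ell(\theta)$.* Then $\ell>d$, so $t$ lies in $J_{\ell-1}(\theta)$, which is the round containing $\theta$. Hence the label is fresh. If $\ell<c$, the late groups reject the item. If $\ell>c$, the label is also faithful.

In each case the level contributes nothing, or at most the price of a label that is faithful or fresh, or at most twice the price of a label that is both. By Lemma 3, this is at most $1/2+2/N$.

Since $L=N$, the play is charged at most $L(1/2+2/N)+4=L(1/2+6/N)$. Lucky plays add at most $2L/N$ to the expectation. $\square$

*Proof of Theorem 3.* The total weight of the users lies between $(1-1/N)\,2LT$ and $2LT$.

In the YES case, consider the following sequence. In each phase $t\in[T]$, play the $k$ items that combine the stamp $t$, the secret keys, and the $k$ sets of a cover. By Observation 1(c) this activates every user, so $\mathrm{OPT}\ge(1-1/N)\,2LT$.

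In the NO case, apply (3) to each group. Here $j$ is the number of plays that the group accepts during its window, and $\lambda$ is its multiplier. Summing over the groups and using (4),
$$\mathrm{ALG}\le2LT\Big(\frac14+\frac2N\Big)+\frac1k\cdot\text{total charge}.$$
There are $k(T+2B)=kT(1+2/N)$ steps. Lemma 4 and $N\ge16$ now give
$$\frac{\mathbb E[\mathrm{ALG}]}{2LT}\le\frac14+\frac2N+\Big(1+\frac2N\Big)\Big(\frac14+\frac4N\Big)\le\frac12+\frac7N.$$

Suppose a polynomial-time algorithm is $(2-\varepsilon)$-competitive. Choose $N$ so large that $(1-1/N)/(2-\varepsilon)\ge1/2+8/N$. The quantity $\mathrm{ALG}/(2LT)$ lies in $[0,1]$. Its expectation is at least $1/2+8/N$ in the YES case and at most $1/2+7/N$ in the NO case.

Averaging $O(N^2)$ independent runs, each with new secret keys, distinguishes the two cases with bounded error. Hence NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982). $\square$

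## 6 Modular functions

In both lower bounds, a user can be satisfied by many different items. We show that this feature is necessary. Suppose that every function is modular, that is, $f_i(S)=\sum_{v\in S}w_{iv}$ with $w_{iv}\ge0$.

**Theorem 4.** Online MSR with modular functions has a randomized 1.863-competitive algorithm. The algorithm needs to know which demands are present, but not their budgets.

We use the selection rule behind Theorem 5 of Blanc and Charikar (2021); see their Definition 12, Theorem 6 and Sections 8–10.

**Lemma 5.** There is a convex differentiable function $q:\mathbb R_+\to[0,1]$ with $q(0)=1$ and
$$\Gamma:=1-\int_0^\infty e^{-z}q(z)\,dz\ge0.5368,$$
and there is a randomized online rule with the following property. The rule receives a fixed sequence of probability vectors $x_t$ on $V$ and selects one item after each. For every item $v$ and every interval $I$ of steps, it fails to select $v$ during $I$ with probability at most $q(\sum_{t\in I}x_{t,v})$.

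*Proof of Theorem 4.* Define
$$\phi(y)=-\int_0^\infty e^{-z}q'(y+z)\,dz,\qquad\Phi(y)=\int_0^y\phi(z)\,dz.$$
Since $q$ is convex and bounded, $\phi$ is non-negative and non-increasing, and $\Phi$ is concave. Moreover, $\phi(0)=\Gamma$ and $\phi'=\phi+q'$. Integrating the last identity gives
$$1-q(y)=\Phi(y)+\Gamma-\phi(y).\tag{5}$$

Let $y_{iv}(t)$ be the sum of $x_{t',v}$ over the steps $t'\le t$ in $I_i$, and let $y_{iv}$ be its final value. At step $t$, the algorithm chooses a probability vector $x_t$ that maximizes
$$\sum_{i:t\in I_i}\sum_{v}w_{iv}\,\Phi\big(y_{iv}(t-1)+x_{t,v}\big).$$
It passes $x_t$ to the rule and plays the selected item. The vectors do not depend on the selections, so Lemma 5 applies.

Let $\mu_{t,v}=\sum_{i:t\in I_i}w_{iv}\,\phi(y_{iv}(t))$. By optimality, $x_t$ is supported on items that maximize $\mu_{t,v}$. By concavity, step $t$ increases the sum $\sum_{i,v}w_{iv}\Phi(y_{iv}(t))$ by at least $\sum_vx_{t,v}\mu_{t,v}\ge\mu_{t,\pi^*_t}$.

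Let $O$ be the set of pairs $(i,v)$ with $v\in\pi^*[I_i]$. We sum over all steps and use that $\phi$ is non-negative and non-increasing. This gives
$$\sum_{i,v}w_{iv}\Phi(y_{iv})\ge\sum_{(i,v)\in O}w_{iv}\,\phi(y_{iv}).$$
Finally, Lemma 5, Equation (5) and $\phi\le\Gamma$ imply
$$\mathbb E[\mathrm{ALG}]\ge\sum_{i,v}w_{iv}\Phi(y_{iv})+\sum_{(i,v)\in O}w_{iv}\big(\Gamma-\phi(y_{iv})\big)\ge\Gamma\cdot\mathrm{OPT}.$$
The claim follows because $1/0.5368<1.863$. $\square$

## 7 Conclusions

We have determined the competitive ratio of max-submodular ranking with arriving functions. Greedy ignores the budgets, yet no algorithm has a better worst-case guarantee, even with randomization, unlimited computation and advance notice. Among polynomial-time algorithms, greedy is optimal already for a single common budget, unless NP = RP. Better ratios are possible for modular functions, and for nested windows with few budgets.

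Several questions remain. We do not know whether Theorem 3 needs its complexity assumption, and we do not know the optimal ratio for modular functions. Our hard instances are also very large, and users who arrive at different times are strongly correlated. It would be useful to know the optimal ratio when arrivals are independent and their distribution can be estimated from logs.
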